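# Identification from self-selected interval data when respondents choose the most likely sub-interval

Claude

*Autonomous unpublished manuscript*

**Abstract** In two-stage surveys with self-selected intervals, a follow-up question asks which of at most $s$ sub-intervals most likely contains the respondent's value. Existing estimators assume that the selected sub-interval does contain it. We take the question literally: each respondent has a continuous, strictly increasing belief distribution function on the stated interval, answers one follow-up question, and selects the sub-interval of largest probability. If the points of split can be placed anywhere, the population distribution of the $u$-quantile of the beliefs is identified if and only if $u$ is a fraction $j/r$ with $2r-2\le s$. The average belief, which is the underlying distribution when beliefs are calibrated, is not identified for any finite $s$. For beliefs that dominate a fixed multiple $\lambda\in(0,1)$ of the uniform distribution, its worst-case ambiguity in the supremum norm has exact order $s^{-2}$. For belief densities with a common Lipschitz constant and a common positive lower bound, a randomized design permits root-$n$ estimation when $s/\sqrt n\to\infty$.

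**Keywords** Self-selected intervals · Modal response · Partial identification · Subjective quantiles · Questionnaire surveys

## 1 Introduction

A person who reports having spent "between 300 and 700 EUR" on electricity last year probably does not know the amount. If the interviewer goes on to offer the alternatives 300–400, 400–550 and 550–700, the person can say which is the most plausible, but may well be wrong. The answer then describes a belief, and it depends on how the range was divided.

Follow-up questions of this kind were introduced for self-selected intervals by Belyaev and Kriström (2012, 2015). Angelov and Ekström (2017) restricted the number of alternatives to two or three and studied a nonparametric maximum likelihood estimator. Parametric models and quantile regression were treated by Angelov and Ekström (2019) and Angelov et al. (2024). As Angelov and Ekström (2017) describe the scheme, the respondent selects the sub-interval that *most likely* contains the true value, whereas in their likelihood the true value belongs to that sub-interval with certainty. We ask what the data identify under the first reading, and how this depends on the number of alternatives.

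The closest work that we know of concerns best-guess answers to a fixed question. Manski (1990) showed that yes–no predictions yield only bounds on the probability of the predicted event. Das et al. (1999) extended the analysis to several categories, including the case where the modal category is reported. Here the interviewer may vary the categories freely between respondents, which gives much more information. If state-dependent payoffs can be varied as well, the distribution of beliefs is identified from choice frequencies (Lu 2016), and subjective quantiles can be elicited by scoring rules (see, e.g., Eyting and Schmidt 2020). The follow-up question has no payoffs, and its only design variables are the points of split.

We obtain two sharp results for continuous, strictly increasing beliefs and unrestricted points of split. First, among the quantiles of the beliefs, questions with two or three alternatives identify the distribution of the median only. Four alternatives add the tertiles, six add the quartiles, and so on, while an irrational level is never identified. Second, the average belief is not identified with any bounded number $s$ of alternatives. If the beliefs dominate a fixed multiple $\lambda\in(0,1)$ of the uniform distribution, two observationally equivalent populations can differ in their average belief by order $s^{-2}$, and by no more.

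Sections 2 and 3 give the sampling scheme and the model. Section 4 contains the identification results, Sect. 5 a design for estimation, and Sect. 6 some open problems. All proofs are in the Appendix.

## 2 Sampling scheme

Each respondent states an interval (question Qu1). The interviewer splits it into at most $s\ge2$ sub-intervals, and the respondent selects one of them (question Qu2). The split may be random and may depend on the stated interval and on the answers of earlier respondents. We assume that nobody refuses to answer.

We condition on the interval stated at Qu1 and rescale it to $(0,1]$. A *partition* means a partition of $(0,1]$ into finitely many intervals $(x,y]$, called its *pieces*.

**Remark 1** Angelov and Ekström (2017) take the points of split from a finite set found in a pilot stage, whereas we allow any points. Our negative results therefore apply to their designs. Our positive results use the additional freedom, including very narrow pieces.

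## 3 Statistical model

A *belief* is a continuous, strictly increasing function $G$ on $[0,1]$ with $G(0)=0$ and $G(1)=1$. We write $Q=G^{-1}$, and $G(I)=G(y)-G(x)$ for $I=(x,y]$. For $0\le\lambda<1$, let

$$\mathcal G_\lambda=\{G:\ G(I)\ge\lambda|I|\ \text{ for all intervals } I\}.$$

Thus $\mathcal G_0$ is the set of all beliefs, which we equip with the supremum metric. A *population* is a Borel probability measure $\Pi$ on $\mathcal G_0$, and the respondents' beliefs are independent draws from $\Pi$. The average belief is

$$F_\Pi(t)=\int G(t)\,\Pi(dG).$$

If beliefs are calibrated, i.e. the true value $X$ satisfies $\mathrm P(X\le t\mid G)=G(t)$, then $F_\Pi$ is the distribution function of $X$. Every $\Pi$ is compatible with calibration.

Given a partition $P$, the respondent selects a piece $I$ maximizing $G(I)$, and breaks ties uniformly at random. Let $\chi(P,G)$ be the vector of selection probabilities. Two populations are *$s$-equivalent* if

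$$\int\chi(P,G)\,\Pi(dG)=\int\chi(P,G)\,\Pi'(dG)$$

for all $P$ with at most $s$ pieces. By induction over the respondents, they then generate the same distribution of data under every scheme of Sect. 2. A feature of the population is *$s$-identified on* $\mathcal G_\lambda$ if it agrees for all pairs of $s$-equivalent populations concentrated on $\mathcal G_\lambda$. We measure the ambiguity of the average belief by

$$\Delta_s(\lambda)=\sup\ \sup_{0\le t\le1}|F_\Pi(t)-F_{\Pi'}(t)|,$$

where the first supremum is over all such pairs.

**Remark 2** Under a 2-split design, apart from ties, a respondent answers as if the true value were $Q(1/2)$. An estimator that is consistent for respondents who know their values therefore estimates the distribution of the subjective medians.

## 4 Identification

### 4.1 Identifying the quantiles of the beliefs

**Theorem 1** *Let $s\ge2$, $0\le\lambda<1$ and $0<u<1$. The distribution of $Q(u)$ is $s$-identified on $\mathcal G_\lambda$ if and only if $u=j/r$ for positive integers $j,r$ with $2r-2\le s$.*

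In other words, the identified levels are the interior terms of the Farey sequence of order $\lfloor s/2\rfloor+1$. The counterexamples in the proof use only infinitely differentiable densities that are arbitrarily close to the uniform density.

To see what a fourth alternative contributes, split $(0,t]$ into consecutive intervals $K,C,K'$, with $C$ very short. Compare how often $(t,1]$ is selected when these three are offered separately and when $K$ and $C$ are merged. Summing the difference over the cells $C$ of a fine grid gives, in the limit and for all but countably many $t$, the probability that $1/2<G(t)<2/3$. Hence the narrow alternative is informative even though almost nobody selects it.

**Theorem 2** *Let $r\ge2$ and $s\ge2r-1$. The joint distribution of $Q(1/r),\dots,Q((r-1)/r)$ is $s$-identified on $\mathcal G_0$, and $\Delta_s(0)\le1/r$. Two populations that are $s$-equivalent for every $s$ are equal.*

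### 4.2 Identifying the distribution function

**Theorem 3** *Let $s\ge2$.*

(i) *For every $0\le\lambda<1$ and $0<t<1$, the value $F_\Pi(t)$ is not $s$-identified on $\mathcal G_\lambda$.*

(ii) *For every $0<\lambda<1$ there is a constant $C_\lambda$, not depending on $s$, such that*

$$\frac{(1-\lambda)^2}{624\,s^2}\le\Delta_s(\lambda)\le\frac{C_\lambda}{s^2}.$$

The lower bound needs only two types of respondents in each population. The upper bound does not follow by interpolating between the levels in Theorem 1, because those levels have gaps of order $1/s$. Its proof combines questions so that the rounding errors of order $1/s$ cancel.

Equivalent populations generate the same distribution of data, so the triangle inequality gives the following.

**Corollary 1** *Let $0<\lambda<1$. For every scheme with at most $s$ alternatives, every sample size and every estimator $\widetilde F$,*

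$$\sup_{\Pi:\ \Pi(\mathcal G_\lambda)=1}\mathrm E\sup_t|\widetilde F(t)-F_\Pi(t)|\ge\frac{(1-\lambda)^2}{1248\,s^2}.$$

## 5 Estimation

The proofs of identification use long alternating sums, which are not meant as practical estimators. When many alternatives are allowed and the beliefs are smooth, the design itself can make the answer behave like a draw from the belief. The device is the exponential race behind the multinomial logit model (McFadden 1974), applied here to the lengths of the pieces.

Suppose that every belief has a density that is at least $\lambda>0$ and Lipschitz with constant $L$. Fix an integer $D>(1+L)/\lambda$, and let $\mathbf v_j=((j-1)/k,j/k]$, $j=1,\dots,k$. Independently for each respondent, draw independent standard exponential variables $E_1,\dots,E_k$. Cut $\mathbf v_j$ into pieces of length

$$\ell_j=\frac1k\max\Big\{\frac{\min_iE_i}{E_j},\frac1D\Big\},$$

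with possibly one shorter piece at the end. This gives at most $s=kD$ pieces. Record $j/k$ if the selected piece lies in $\mathbf v_j$, and let $\widetilde F_n$ be the empirical distribution function of the $n$ records.

**Proposition 1** *Under these assumptions,*

$$\mathrm E\sup_t|\widetilde F_n(t)-F_\Pi(t)|\le\sqrt{\frac{\pi}{2n}}+\frac{C_{\lambda,L}}k .$$

*If $k/\sqrt n\to\infty$, then $\sqrt n(\widetilde F_n-F_\Pi)$ converges weakly to the $F_\Pi$-Brownian bridge, as it would for exact observations from $F_\Pi$.*

## 6 Concluding comments

For respondents who know their values, limiting Qu2 to a few alternatives costs only precision. For respondents who report the most likely alternative, it limits what is identified. We have determined exactly which quantile distributions remain identified and, for $0<\lambda<1$, the order of the worst-case ambiguity in the distribution function.

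Three problems are left open. For $\lambda=0$, our bounds place $\Delta_s(0)$ only between the orders $s^{-2}$ and $s^{-1}$. The lower bound in Theorem 3(ii) is obtained at $t=1/(2s)$, and at a fixed $t$ we show only that the ambiguity is positive. Finally, we have not determined how fast the identified quantities can be estimated when $s$ is fixed.

## Appendix

### A tiling lemma

Fix *anchors* $0=a_0<\dots<a_{p+1}=1$, where $p\ge0$, and an integer $q\ge1$. Call $S_i=(a_{i-1},a_i]$ a *segment*, and put $J=S_{p+1}$ and $m=G(J)/q$. Let $T(G)$ be the increasing sequence of all points $Q(G(a_{i-1})+km)$, $k\ge1$, that lie in the interior of the corresponding $S_i$. Thus each segment is tiled from the left by intervals of mass $m$.

**Lemma 1** *Let $\Pi$ and $\Pi'$ be $s$-equivalent. Suppose that, almost surely under both,*

$$G(S_i)/m\ \text{ is not an integer for } i=1,\dots,p.\tag{1}$$

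*Then the two distributions of $T(G)$ agree on the set of sequences $\tau$ whose length satisfies $2|\tau|+p+1\le s$.*

The existence argument in Step 2 below is a version of the construction of connected allocations that are envy-free up to one good under identical valuations (Bilò et al. 2022; Oh et al. 2021). Step 3 uses inclusion–exclusion in the manner of Block and Marschak (1960).

*Proof* **Step 1: grids.** Take a finite grid containing the anchors, with at least $q$ cells in $J$. A *block* is a nonempty union of consecutive cells in one segment. A block $K\subseteq J$ is *eligible* if $K\ne J$ or $q=1$. Call $G$ *generic* if (1) holds and no eligible block has the same mass as a different block.

Distinct nested blocks have different masses. If an eligible block and another block are both whole segments, then $q=1$ and a tie is excluded by (1). In every other case, the difference of the two masses is strictly monotone in some endpoint that is not an anchor. By Fubini's theorem, for almost every placement of the non-anchor points, $G$ is almost surely generic under both populations. Fix a sequence of such grids with mesh tending to zero, and consider only beliefs that are generic for all of them.

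**Step 2: markings.** Choose a set $M$ of marked cells, exactly $q-1$ of them in $J$. Removing $k$ marked cells from a segment leaves $k+1$ intervals, possibly empty, which we call *cores*. A *marking* consists of $M$ and a nonempty core $K\subseteq J$, the *pivot*. The pivot is always eligible.

For $C\in M$, let $K_C$ be the core adjacent to $C$ on the side away from the pivot. Every core is the pivot, or equals $K_C$ for exactly one $C$, or is the last core of one of $S_1,\dots,S_p$. Call cores of the last kind *remainders*. The marking is *balanced* if

$$G(K_C)<G(K)<G(K_C\cup C)\quad\text{for all }C\in M,$$

and every remainder has mass less than $G(K)$. We claim that exactly one marking is balanced.

Let $m^*$ be the maximum, over partitions of $J$ into $q$ blocks, of the smallest mass of a block. In a balanced marking, $K$ and the blocks $K_C\cup C\subseteq J$ form such a partition, with smallest mass $G(K)$. Any partition of $J$ into $q$ blocks has a block without a marked cell. That block lies in a core and has mass at most $G(K)$. Hence $G(K)=m^*$, which determines $K$ by genericity.

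The marked cells are then determined greedily. Start at the left end of each segment, and also at the right end of $J$. Add cells until the mass exceeds $m^*$, mark the last cell, and start again, stopping at $K$ or at the end of the segment. This proves uniqueness.

For existence, take a partition of $J$ attaining $m^*$, and let $K$ be its lightest block. The other blocks have mass greater than $m^*$. Replace the blocks on each side of $K$ by the same number of greedy blocks, built from the corresponding end of $J$. By induction, these reach no further inward than the original ones, so the remaining middle block contains $K$. It equals $K$, since otherwise all $q$ masses would exceed $m^*$. Apply the greedy rule in the other segments too. By genericity all inequalities are strict, and the marking is balanced.

**Step 3: inclusion–exclusion.** Fix a marking. For $M'\subseteq M$, consider the partition formed by the nonempty cores and the marked cells, with each $C\in M'$ merged with $K_C$. It has at most $2|M|+p+1$ pieces. The indicator that $K$ is selected is

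$$A_{M'}=\prod_{K'}\mathbb 1\{G(K')<G(K)\}\prod_{C\in M\setminus M'}\mathbb 1\{\max(G(C),G(K_C))<G(K)\}\prod_{C\in M'}\mathbb 1\{G(K_C\cup C)<G(K)\},$$

where $K'$ runs over the remainders. Consequently,

$$\sum_{M'\subseteq M}(-1)^{|M'|}A_{M'}=\mathbb 1\{\text{the marking is balanced}\}\prod_{C\in M}\mathbb 1\{G(C)<G(K)\}.\tag{2}$$

**Step 4: the limit.** Let $h$ be a bounded function of finite sequences that is continuous for each length and vanishes when $2|\tau|+p+1>s$. Multiply (2) by the value of $h$ at the midpoints of the marked cells, and sum over all markings. The resulting function $\Psi(G)$ is a finite linear combination of selection indicators for partitions with at most $s$ pieces. It therefore has the same mean under $\Pi$ and $\Pi'$. By Step 2, $|\Psi|\le\sup|h|$.

Fix $G$, and let $\eta$ be the largest mass of a cell, so that $\eta\to0$ along our grids. In the balanced marking, each $K_C\cup C$ has mass in $(m^*,m^*+\eta)$. Thus $qm^*\le G(J)\le qm^*+(q-1)\eta$, and $m^*\to m$. In particular, the last product in (2) is eventually 1.

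If $S_i$, $i\le p$, contains $k$ marked cells, then $km^*\le G(S_i)\le(k+1)m^*+k\eta$. By (1), eventually $k=\lfloor G(S_i)/m\rfloor$. By continuity of $Q$, the midpoints of the marked cells converge to $T(G)$. Hence $\Psi(G)\to h(T(G))$, and dominated convergence completes the proof. □

### Proof of Theorem 2

Apply Lemma 1 with $p=0$ and $q=r$. Then $T(G)=(Q(1/r),\dots,Q((r-1)/r))$, which proves the first assertion. This vector determines $\lfloor rG(t)\rfloor/r$, which lies in $(G(t)-1/r,G(t)]$. Hence $\Delta_s(0)\le1/r$.

The vector also determines the piecewise linear interpolant of $G$ at these quantiles, which is uniformly within $1/r$ of $G$. Letting $r\to\infty$ gives the last assertion. □

### Two constructions of equivalent populations

We write $|\sigma|=\sum_l\sigma_l$, and $\delta_x$ for the unit mass at $x$.

**Lemma 2** *Let $s\ge2$, $0<u<1$ and $0<\theta<\min(u,1-u)$. There are $N$ and beliefs $H_\sigma$, $\sigma=(\sigma_0,\dots,\sigma_N)\in\{0,1\}^{N+1}$, with smooth densities as uniformly close to 1 as desired, that have the following properties.*

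(a) *Put $\Gamma(P)=\sum_\sigma(-1)^{|\sigma|}\chi(P,H_\sigma)$. If $P$ has at most $s$ pieces and $\Gamma(P)\ne0$, then there is $k\le s$ such that $u$ is at distance less than $2\theta$ from one of $0,1/k,\dots,1$, and each of $1/k,\dots,(k-1)/k$ is at distance less than $\theta$ from a point of split of $P$.*

(b) *All points $H_\sigma^{-1}(u)$ lie in $(u-\theta,u+\theta)$, and $\sum_\sigma(-1)^{|\sigma|}\delta_{H_\sigma^{-1}(u)}\ne0$.*

(c) $\sum_\sigma(-1)^{|\sigma|}H_\sigma(u)\ne0$.

*Proof* Choose $N$ with $2(s+1)/N<\theta/2$. For $l=1,\dots,N$, let $\phi_l$ be a smooth probability density supported in $((l-1)/N,l/N)$, with its support strictly on one side of $u$. Let $\phi_0=\Phi'$, where $\Phi\ge0$ is smooth, is supported in $(u-\theta,u+\theta)$, and has $\Phi(u)>0$. Let $H_\sigma$ have density proportional to

$$g_\sigma=1+\varepsilon\sum_{l=0}^N\sigma_l\phi_l .$$

Put $\eta=\theta/(4s)$. For small $\varepsilon>0$, we have $g_\sigma>0$ and $\big|\int_Ig_\sigma-|I|\big|\le\eta$ for all $\sigma$ and all intervals $I$.

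(a) Call a piece a *contender* if its length is within $2\eta$ of the largest length in $P$. Only contenders can have maximal mass, so $\chi(P,H_\sigma)$ is determined by the integrals of $g_\sigma$ over the contenders. If these integrals do not depend on some coordinate $\sigma_l$, then $\Gamma(P)=0$. Thus $\Gamma(P)\ne0$ implies that every interval $((l-1)/N,l/N)$ meets a contender, and that some contender has an endpoint in $(u-\theta,u+\theta)$.

Let $k$ be the number of contenders. Their complement consists of at most $s+1$ intervals, each shorter than $2/N$, so it has length $\gamma<\theta/2$. Each contender has length within $2\eta$ of $(1-\gamma)/k$. The endpoints of the $i$-th contender are therefore within $\gamma+2s\eta<\theta$ of $(i-1)/k$ and $i/k$. This proves (a).

(b) Take a neighborhood of $u$ on which $\Phi>0$ and $\phi_1=\dots=\phi_N=0$. For small $\varepsilon$ it contains every $H_\sigma^{-1}(u)$. On this neighborhood,

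$$H_\sigma(x)=\frac{x+\varepsilon\sigma_0\Phi(x)+\varepsilon n_-}{1+\varepsilon n_-+\varepsilon n_+},$$

where $n_-$ and $n_+$ count the indices $l\ge1$ with $\sigma_l=1$ and with $\phi_l$ supported to the left and to the right of $u$, respectively. This expression is strictly increasing in $\sigma_0$ and $n_-$, and strictly decreasing in $n_+$. Hence exactly one $\sigma$ maximizes $H_\sigma^{-1}(u)$, and its atom cannot cancel.

(c) Summing first over $\sigma_0$, we find that the sum equals

$$-\varepsilon\Phi(u)\sum_{k=0}^N\binom Nk\frac{(-1)^k}{1+\varepsilon k}=-\varepsilon\Phi(u)\int_0^1(1-z^\varepsilon)^N\,dz\ne0.\qquad\square$$

**Lemma 3** *Let $Z\subset(0,1)$ be an open interval and $c\in Z$. There are an open interval $W$ with $c\in W\subset Z$, and a finite signed measure $V$ of positive total mass on increasing smooth diffeomorphisms $v$ of $[0,1]$, with the following properties. Each $v$ is the identity outside $Z$, and $v'$ is as uniformly close to 1 as desired. For every $t$, the image of $V$ under $v\mapsto v(t)$ restricts to the zero measure on $W$.*

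*Proof* Let $0\le\beta\le1$ be smooth, compactly supported in $Z$, and equal to 1 near $c$. Choose $0<\eta\le\zeta$ such that $\beta=1$ on $[c-3\zeta,c+3\zeta]$. Let $w$ be smooth and nondecreasing, with $w(t)=0$ for $t\le c-\zeta/2$, $w(t)=\eta$ for $t\ge c+\zeta/2$, and $w'\le2\eta/\zeta$. Put

$$v_y(t)=t+\beta(t)y,\qquad\tilde v_y(t)=t+\beta(t)(y+w(t)),$$

$$V=\int_{-\zeta-\eta}^{\zeta}\delta_{\tilde v_y}\,dy-\int_{-\zeta}^{\zeta}\delta_{v_y}\,dy,\qquad W=(c-\zeta/2,c+\zeta/2).$$

The total mass of $V$ is $\eta$. All the derivatives are close to 1 when $\zeta$ and $\eta/\zeta$ are small.

These maps move points by at most $2\zeta$, so none of them sends $t$ into $W$ if $|t-c|>3\zeta$. For the other values of $t$ we have $\beta(t)=1$, and the image of $V$ is Lebesgue measure on

$$(t-\zeta-\eta+w(t),\,t-\zeta)\ \cup\ (t+\zeta,\,t+\zeta+w(t)).$$

The first interval is nonempty only if $t<c+\zeta/2$, and then it lies to the left of $W$. The second is nonempty only if $t>c-\zeta/2$, and then it lies to the right of $W$. □

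### Proof of Theorem 1

*Sufficiency.* Let $u=j/r$ with $2r-2\le s$, and take two $s$-equivalent populations. Apply Lemma 1 with $p=1$, $a_1=t$ and $q=r-j$. Condition (1) fails only if $t=Q(k/(k+q))$ for some integer $k\ge1$. This event has positive probability for at most countably many $t$. For every other $t$, almost surely,

$$|T(G)|=q-1+\Big\lfloor\frac{qG(t)}{1-G(t)}\Big\rfloor .$$

Thus $|T(G)|\le r-2$ if and only if $G(t)<j/r$, that is, $Q(u)>t$. Since $2(r-2)+2\le s$, this event has the same probability under both populations. Hence the distributions of $Q(u)$ agree.

*Necessity.* Suppose that $u$ is not of the stated form. We use Lemma 2 with $\theta$ so small that no fraction with denominator at most $s$, other than $u$ itself, is within $2\theta$ of $u$.

If $u$ is not a fraction with denominator at most $s$, then $\Gamma(P)=0$ for all $P$ with at most $s$ pieces. The uniform distributions on $\{H_\sigma:|\sigma|\text{ even}\}$ and $\{H_\sigma:|\sigma|\text{ odd}\}$ are then $s$-equivalent. By Lemma 2(b), they give different distributions of $Q(u)$.

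It remains to treat $u=j/r$ in lowest terms with $r\le s\le2r-3$. The integer $k$ in Lemma 2(a) must then be a multiple of $r$, so $k=r$. Put

$$Z_i=\big((i-\tfrac12)/r,\ (i+\tfrac12)/r\big),\qquad i=1,\dots,r-1.$$

For $i\ne j$, take $V_i$ and $W_i$ from Lemma 3 with $Z=Z_i$ and $c=i/r$. Put $W_j=Z_j$. Now choose the $\theta$ of Lemma 2 so small that also $(i/r-\theta,i/r+\theta)\subset W_i$ for all $i$. Then, for $P$ with at most $s$ pieces,

$$\Gamma(P)\ne0\ \Longrightarrow\ P\text{ has a point of split in every }W_i.\tag{3}$$

Let $v$ be the composition of the maps $v_i$, $i\neq j$, and let $V$ be the product of the measures $V_i$. Define the signed measure

$$\nu=\sum_\sigma(-1)^{|\sigma|}\int\delta_{H_\sigma\circ v}\,dV .$$

It has total mass zero, and we may arrange that it is concentrated on $\mathcal G_\lambda$. Since $\chi(P,H\circ v)=\chi(v(P),H)$,

$$\int\chi(P,G)\,\nu(dG)=\int\Gamma(v(P))\,dV.\tag{4}$$

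We show that (4) vanishes if $P$ has at most $s$ pieces. Each $v$ maps every $Z_i$ onto itself. If some $Z_i$ contains no point of split of $P$, the integrand vanishes by (3). Otherwise, some $Z_i$ with $i\ne j$ contains exactly one point of split $t$, because $P$ has at most $2r-4<1+2(r-2)$ such points. With the other maps fixed, the integrand is a bounded function of $v_i(t)$ alone, and by (3) it vanishes outside $W_i$. Its $V_i$-integral is zero by Lemma 3.

Finally, $v$ is the identity on $Z_j$, so $(H_\sigma\circ v)^{-1}(u)=H_\sigma^{-1}(u)$. The image of $\nu$ under $G\mapsto Q(u)$ is thus a positive multiple of the nonzero measure in Lemma 2(b). The positive and negative parts of $\nu$, normalized to have mass 1, are therefore $s$-equivalent populations with different distributions of $Q(u)$. □

### An estimate for rounding errors

Put $\psi(x)=x-\lfloor x\rfloor-\frac12$ and $e(x)=e^{2\pi ix}$. We use two classical facts about a smooth real function $\varphi$ on $[a,b]$ (Titchmarsh 1986, Lemma 4.8 and Theorem 5.9).

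- If $\varphi'$ is monotone and $|\varphi'|\le\frac12$, then $\sum_{a<k\le b}e(\varphi(k))=\int_a^be(\varphi(x))\,dx+O(1)$.
- If $b\ge a+1$ and $0<\omega\le|\varphi''|\le h\omega$, then $\sum_{a<k\le b}e(\varphi(k))=O\big(h(b-a)\omega^{1/2}+\omega^{-1/2}\big)$.

**Lemma 4** *Let $0<\kappa<1$, and let $f,g$ be measurable functions, bounded by 1 in absolute value and vanishing outside $[\kappa,1]$. For all integers $R\ge1$,*

$$\Big|\sum_{q=R+1}^{2R}\iint\psi(qx/y)f(x)g(y)\,dx\,dy\Big|\le C_\kappa .$$

*Proof* All constants in this proof depend only on $\kappa$. We may assume that $\kappa R\ge4$. For integers $1\le K<K'$, let $\alpha_{K,K'}$ be $\sum_{K<k\le K'}\delta_k$ minus Lebesgue measure on $[K+\frac12,K'+\frac12]$. It has total mass zero, and $\alpha_{K,K'}((0,w])=-\psi(w)$ for $w$ in that interval. Take

$$\alpha=\alpha_{\lfloor\kappa R\rfloor-1,\lceil3R/\kappa\rceil},\qquad\beta=\alpha_{R,2R}.$$

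For both measures $K'/K\le C$, and we claim that

$$\Big|\int w^{-i\tau}\,\alpha_{K,K'}(dw)\Big|\le C|\tau|^{1/2},\qquad\tau\in\mathbb R.\tag{5}$$

For $|\tau|\le1$, integration by parts gives the bound $C|\tau|$. For $1\le|\tau|\le K$, the first fact above, with $\varphi(w)=-\tau\log w/(2\pi)$, gives the bound $C$. For $|\tau|\ge K$, the second fact, with $\omega$ of order $|\tau|/K^2$, bounds the sum by $C(|\tau|^{1/2}+K|\tau|^{-1/2})\le2C|\tau|^{1/2}$, while the Lebesgue integral is at most $CK/|\tau|\le C$. This proves (5).

For $z\in[\kappa,1/\kappa]$,

$$\sum_{q=R+1}^{2R}\psi(qz)=\int_{R+1/2}^{2R+1/2}\psi(wz)\,dw-\iint\mathbb 1\{k\le wz\}\,\alpha(dk)\,\beta(dw).$$

The first term is bounded, because $\psi$ has a bounded primitive. Put $f_1(\xi)=e^{-\xi}f(e^{-\xi})$ and $g_1(\xi)=e^{-\xi}g(e^{-\xi})$, and let

$$a(\xi)=\int f_1(\xi-\log k)\,\alpha(dk),\qquad b(\xi)=\int g_1(\xi-\log w)\,\beta(dw).$$

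With $z=x/y$, integrating the double integral above against $f(x)g(y)$ gives

$$I=\int\Big(\int_{-\infty}^\xi a\Big)b(\xi)\,d\xi .$$

The function $a$ is bounded, compactly supported and has integral zero. Its primitive is therefore compactly supported, with Fourier transform $\hat a(\tau)/(i\tau)$. By (5), $|\hat a(\tau)\hat b(\tau)|\le C|\tau|\,|\hat f_1(\tau)\hat g_1(\tau)|$. Plancherel's theorem and the Cauchy–Schwarz inequality now give $|I|\le C\|f_1\|_2\|g_1\|_2\le C$. □

### Proof of Theorem 3

*Part (i).* Choose an irrational $u$ close to $t$, and an increasing smooth diffeomorphism $v$ of $[0,1]$ with $v(t)=u$ and $v'$ close to 1. For small $\theta$, Lemma 2(a) gives $\Gamma(P)=0$ for all $P$ with at most $s$ pieces. The uniform distributions on the beliefs $H_\sigma\circ v$ with $|\sigma|$ even and with $|\sigma|$ odd are then $s$-equivalent, and they can be taken to be concentrated on $\mathcal G_\lambda$. By Lemma 2(c), their average beliefs differ at $t$.

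*Part (ii), lower bound.* We exchange two features between two types of respondents, as in the standard example of non-uniqueness in random utility models (Fishburn 1998).

Put $a=1/(3s)$ and $\varepsilon=(1-\lambda)/2$. Let $0\le\phi\le1$ be smooth and supported in $(0,1)$, with integral $1/2$. For $i,j\in\{0,1\}$, let $G_{ij}$ have density proportional to

$$g_{ij}(x)=1+\varepsilon i\,\phi(x/a)+\varepsilon j\,\{\phi(2x/a-2)-\phi(2x/a-3)\}.$$

The normalizing constant is $1+\varepsilon ia/2$. The density is at least $(1-\varepsilon)/(1+\varepsilon/12)\ge\lambda$. Moreover, $G_{ij}(2a)<3a=1/s$, so a piece contained in $(0,2a]$ never has maximal mass in a partition with at most $s$ pieces.

If such a partition $P$ has no point of split in $(a,2a)$, then $j$ does not affect the mass of any piece. If it has one, then no piece meeting $(0,a]$ can be selected, and $i$ does not affect the integral of $g_{ij}$ over any other piece. In either case, $\chi(P,G_{ij})$ depends on at most one of the two indices. Therefore

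$$\Pi=\tfrac12(\delta_{G_{00}}+\delta_{G_{11}})\quad\text{and}\quad\Pi'=\tfrac12(\delta_{G_{01}}+\delta_{G_{10}})$$

are $s$-equivalent. At $t=3a/2$,

$$F_{\Pi'}(t)-F_\Pi(t)=\frac{\varepsilon a}8\Big(1-\frac1{1+\varepsilon a/2}\Big)=\frac{\varepsilon^2a^2}{16(1+\varepsilon a/2)}\ge\frac{(1-\lambda)^2}{624\,s^2}.$$

*Part (ii), upper bound.* Let $\Pi,\Pi'$ be $s$-equivalent and concentrated on $\mathcal G_\lambda$. By reflection, it suffices to consider $0<t\le1/2$. Put $R=\lfloor\lambda(s-4)/32\rfloor$. By enlarging $C_\lambda$, we may assume that $R\ge8$.

Take $b\in(5/8,3/4)$, $c\in(3/4,7/8)$ and $q\in\{R+1,\dots,2R\}$. Then

$$m=\frac{1-G(c)}q\in\Big[\frac\lambda{16R},\frac1R\Big].$$

Write $N(x,y)=\lfloor(G(y)-G(x))/m\rfloor$, and define

$$A=N(0,b)+N(b,c)+q+1,\qquad B=N(0,t)+N(t,b)+N(b,c)+q+1,$$

$$U=\frac{N(0,t)}A+\log A-\log B .$$

We apply Lemma 1 twice, once with anchors $0,b,c,1$ and once with anchors $0,t,b,c,1$. The ratios in (1) are strictly increasing in $c$. By Fubini's theorem, for almost every $(b,c)$, condition (1) holds almost surely under both populations. In both applications $|T(G)|\le1/m$, so that $2|T(G)|+p+1\le32R/\lambda+4\le s$.

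The first tiling determines $A$, and also $N(0,t)$, which is the number of its points in $(0,t]$. The second determines $B$. Both $A$ and $B$ lie between 1 and $16R/\lambda+2$. Hence, for almost every $(b,c)$ and every $q$,

$$\int U\,d\Pi=\int U\,d\Pi'.\tag{6}$$

Now fix $G\in\mathcal G_\lambda$, and put

$$x_1=G(b),\quad x_2=G(b)-G(t),\quad x_3=1-G(b),\quad y=1-G(c),$$

$$\psi_l=\psi(qx_l/y),\qquad\vartheta=G(t)/m-N(0,t)\in[0,1).$$

Since $(G(c)-G(b))/m=qx_3/y-q$, we have

$$mA=1-m(\psi_1+\psi_3),\qquad mB=1-m(\vartheta+\psi_2+\psi_3).$$

As $m\le1/8$, Taylor expansion gives, with absolute constants,

$$\frac{N(0,t)}A=G(t)-m\vartheta+mG(t)(\psi_1+\psi_3)+O(m^2),$$

$$\log A-\log B=m(\vartheta+\psi_2-\psi_1)+O(m^2).$$

The terms with $\vartheta$ cancel, and so

$$U=G(t)+m\big\{\psi_2-(1-G(t))\psi_1+G(t)\psi_3\big\}+O(R^{-2}).\tag{7}$$

Let $\bar U(G)$ be the mean of $U$ when $b,c,q$ are independent, $b$ and $c$ are uniform on their ranges, and $q$ has probability proportional to $q$. For each $l$, the variables $x_l$ and $y$ are independent and take values in $[\lambda/8,1]$. Their densities are at most $8/\lambda$, because $Q$ is Lipschitz with constant $1/\lambda$. By Lemma 4,

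$$|\mathrm E(m\psi_l)|=\Big(\sum_{q=R+1}^{2R}q\Big)^{-1}\Big|\sum_{q=R+1}^{2R}\mathrm E\{y\,\psi(qx_l/y)\}\Big|\le\frac{C'_\lambda}{R^2}.$$

By (7), it follows that $|\bar U(G)-G(t)|\le C''_\lambda R^{-2}$ for all $G\in\mathcal G_\lambda$. By (6), $\bar U$ has the same mean under both populations. Therefore $|F_\Pi(t)-F_{\Pi'}(t)|\le2C''_\lambda R^{-2}\le C_\lambda s^{-2}$. □

### Proof of Proposition 1

Fix a belief, and put $p_j=G(\mathbf v_j)$ and $\rho=1+L/(\lambda k)$. Its density is at most $1+L$ and varies by a factor of at most $\rho$ within each $\mathbf v_j$. The heaviest piece in $\mathbf v_j$ thus has mass between $k\ell_jp_j/\rho$ and $\rho k\ell_jp_j$.

The cell with the smallest $E_i$ is a single piece of mass at least $\lambda/k$. If $\ell_j=1/(kD)$, every piece in $\mathbf v_j$ has mass at most $(1+L)/(kD)<\lambda/k$ and is not selected. Hence a selection in $\mathbf v_j$ implies that $k\ell_j=\min_iE_i/E_j$, and then that $E_j/p_j\le\rho^2E_i/p_i$ for all $i\ne j$. The last event has probability

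$$\frac{p_j}{p_j+\rho^{-2}(1-p_j)}\le\rho^2p_j .$$

The distribution of the selected cell is therefore within $\rho^2-1$ of $(p_1,\dots,p_k)$ in total variation. Averaging over $\Pi$, we obtain

$$\sup_t|\mathrm E\widetilde F_n(t)-F_\Pi(t)|\le\rho^2-1+\frac{1+L}k\le\frac{C_{\lambda,L}}k .$$

The records are independent and identically distributed, so $\mathrm P(\sup_t|\widetilde F_n-\mathrm E\widetilde F_n|>z)\le2e^{-2nz^2}$ (Massart 1990). Integrating over $z$ gives the first assertion.

For the second, $\sqrt n(\widetilde F_n-\mathrm E\widetilde F_n)$ has the distribution of the uniform empirical process composed with $\mathrm E\widetilde F_n$. The result follows from Donsker's theorem, since the bias is $o(n^{-1/2})$ uniformly in $t$. □

## References

Angelov AG, Ekström M (2017) Nonparametric estimation for self-selected interval data collected through a two-stage approach. Metrika 80:377–399

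Angelov AG, Ekström M (2019) Maximum likelihood estimation for survey data with informative interval censoring. AStA Adv Stat Anal 103(2):217–236

Angelov AG, Ekström M, Puzon K, Arcenas A, Kriström B (2024) Quantile regression with interval-censored data in questionnaire-based studies. Comput Stat 39:583–603

Belyaev Y, Kriström B (2012) Two-step approach to self-selected interval data in elicitation surveys. Working Paper 2012:10, CERE, Umeå

Belyaev Y, Kriström B (2015) Analysis of survey data containing rounded censoring intervals. Inf Appl 9(3):2–16

Bilò V, Caragiannis I, Flammini M, Igarashi A, Monaco G, Peters D, Vinci C, Zwicker WS (2022) Almost envy-free allocations with connected bundles. Games Econ Behav 131:197–221

Block HD, Marschak J (1960) Random orderings and stochastic theories of responses. In: Olkin I et al (eds) Contributions to probability and statistics. Stanford University Press, Stanford

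Das M, Dominitz J, van Soest A (1999) Comparing predictions and outcomes: theory and application to income changes. J Am Stat Assoc 94:75–85

Eyting M, Schmidt P (2020) Belief elicitation with multiple point predictions. Discussion Paper 1818, Johannes Gutenberg University Mainz

Fishburn PC (1998) Stochastic utility. In: Barberà S, Hammond PJ, Seidl C (eds) Handbook of utility theory, vol 1. Kluwer, Dordrecht

Lu J (2016) Random choice and private information. Econometrica 84(6):1983–2027

Manski CF (1990) The use of intentions data to predict behavior: a best-case analysis. J Am Stat Assoc 85:934–940

Massart P (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann Probab 18(3):1269–1283

McFadden D (1974) Conditional logit analysis of qualitative choice behavior. In: Zarembka P (ed) Frontiers in econometrics. Academic Press, New York

Oh H, Procaccia AD, Suksompong W (2021) Fairly allocating many goods with few queries. SIAM J Discrete Math 35(2):788–813

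Titchmarsh EC (1986) The theory of the Riemann zeta-function, 2nd edn. Oxford University Press, Oxford
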